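# Exponential weighting of ordered smoothers: a logarithm that no prior removes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many ordered smoothers are aggregated by exponential weighting at temperature $\beta$, in Gaussian white noise of known level $\sigma$. Let $x$ be the oracle risk divided by $\sigma^2$. We construct families on which, for every fixed $\beta>0$ and every data-independent prior, some signal has excess risk at least $\beta\sigma^2(\log x-2\log\log x)-O(\sigma^2)$, with $x$ arbitrarily large. Mallows' $C_p$ has excess risk $O(\sigma^2)$ at the same signal. We then consider the prior of Chernousova, Golubev and Krymova, under their regularity condition on the family. For $\beta\ge4$ we prove a matching upper bound, which halves the known remainder. For every $\beta>0$ and every signal we show that, up to a logarithmic term, exponential weighting removes any prescribed fraction $\theta\in[0,1]$, $\theta<\beta/4$, of the excess risk of $C_p$. No prior guarantees a fraction in $(\beta/4,1]$.

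## 1 Introduction and main results

Suppose that a vector $\mu\in\mathbb R^n$ is to be estimated from
$$Y_i=\mu_i+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent $\mathcal N(0,1)$ and $\sigma>0$ is known. The risk of an estimate $\hat\mu$ is $\rho(\hat\mu,\mu)=\mathbf E\|\hat\mu-\mu\|^2$. Below, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$-norm, and $x\cdot y$ is the coordinatewise product. The candidates are the linear estimates $h\cdot Y$, $h\in\mathcal H$.

**Definition 1.1.** A finite set $\mathcal H\subset[0,1]^n$ is a *set of ordered multipliers* if each $h\in\mathcal H$ has nonincreasing coordinates and any two elements of $\mathcal H$ are comparable coordinatewise.

The risk of $h\cdot Y$ and its unbiased estimate are
$$R(h)=\|(1-h)\cdot\mu\|^2+\sigma^2\|h\|^2,\qquad \hat R(h)=\|(1-h)\cdot Y\|^2+2\sigma^2\|h\|_1-n\sigma^2 .$$
The oracle risk is $r=r(\mu,\mathcal H)=\min_hR(h)$. Mallows' $C_p$ estimate is $\hat\mu^\circ=h^\circ\cdot Y$, where $h^\circ$ minimizes $\hat R$. The exponential weighting estimate is
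$$\bar\mu^\beta=\sum_{h\in\mathcal H}w_h\,h\cdot Y,\qquad w_h\propto\pi_h\exp\Big[-\frac{\hat R(h)}{2\beta\sigma^2}\Big],\qquad \sum_hw_h=1 .$$
A *prior* $\pi$ is any collection of positive numbers. It may depend on $\mathcal H,\beta,\sigma$, but not on $Y$ or $\mu$. The following two conditions come from [3, 6].

**Condition 1.1.** $\pi_h=1-\exp[-(\|h^+\|_1-\|h\|_1)/\beta]$, where $h^+$ is the successor of $h$ in $\mathcal H$. The largest multiplier has weight $1$.

**Condition 1.2.** For some $K_\circ>0$, we have $\|h\|^2-\|g\|^2\ge K_\circ(\|h\|_1-\|g\|_1)$ whenever $h\ge g$ belong to $\mathcal H$.

Throughout, $K$ denotes absolute constants. The letter $C$ denotes constants that depend only on $\beta$ and $K_\circ$, unless stated otherwise.

Kneip [8] proved that $\rho(\hat\mu^\circ,\mu)\le r+K\sigma^2\sqrt{1+r/\sigma^2}$. Chernousova, Golubev and Krymova [3], building on [10, 5], obtained a smaller remainder for exponential weighting. In the form given in [6, Theorem 1.2], their result says that under both conditions and for $\beta\ge4$,
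$$\rho(\bar\mu^\beta,\mu)\le r_\beta+C\sigma^2,\qquad r_\beta=r+2\beta\sigma^2\log(2+r/\sigma^2).\tag{1.1}$$
Under the same two conditions, Golubev and Ostrovski [6] covered all $\beta>0$. They showed that for $k\ge1$,
$$\mathbf E^{1/k}\big[\|\bar\mu^\beta-\mu\|^2-r_\beta\big]_+^k\le K\sigma\sqrt{kr_\beta}+K\sigma^2k+C\sigma^2.\tag{1.2}$$
Later, Bellec and Yang [1, Theorem 3.1] proved that another method, $Q$-aggregation, has risk at most $r+K\sigma^2$ on every ordered family.

Two questions arise. Is the logarithm in $r_\beta$ due to the proof, to the prior, or to the method itself? And how do $\bar\mu^\beta$ and $\hat\mu^\circ$ compare at a given $\mu$? The simulations in [6] favour $\beta\approx1$, but there (1.2) gives only a remainder of the same order as Kneip's.

Our first theorem shows that the logarithm is due to the method. Put
$$\Psi(x)=\log(8+x)-2\log\log(8+x).$$

**Theorem 1.1.** *For every integer $N\ge2$ there is a set of ordered multipliers $\mathcal H_N\subset\mathbb R^{N^2}$, satisfying Condition 1.2 with $K_\circ=1$, with the following property. For every $\beta\ge4/N$ and every prior, there is $\mu$ such that $N^2/4\le r/\sigma^2\le3N^2/2$ and*
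$$\rho(\bar\mu^\beta,\mu)\ge r+\beta\sigma^2\Psi(r/\sigma^2)-C\sigma^2,\qquad \rho(\hat\mu^\circ,\mu)\le r+K\sigma^2 .\tag{1.3}$$
*Moreover,*
$$\mathbf E\Big|\|\bar\mu^\beta-\mu\|^2-\|\hat\mu^\circ-\mu\|^2-\beta\sigma^2\Psi(r/\sigma^2)\Big|\le C\sigma^2 .\tag{1.4}$$
*These bounds hold, with the same $\mu$, if the weights use any data-driven temperature $\hat\beta(Y)\ge\beta$.*

Exponential weights are known to be suboptimal in deviation [4] and, for random design, at low temperatures [9]. In expectation and at sufficiently high temperatures, they attain the optimal rate in terms of the number of candidates [10, 5, 7]. Theorem 1.1 shows that on ordered families they are inferior to $Q$-aggregation in worst-case expected excess risk, at every fixed temperature. By (1.4), the gap is not caused by rare events.

The lower bound is half the remainder in (1.1), and it is the lower bound that is exact.

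**Theorem 1.2.** *Let $\mathcal H$ be a set of ordered multipliers, let Conditions 1.1 and 1.2 hold, and let $\beta\ge4$. Then for all $\mu\in\mathbb R^n$,*
$$\rho(\bar\mu^\beta,\mu)\le r+\beta\sigma^2\Psi(r/\sigma^2)+C\sigma^2 .$$

Thus for $\beta\ge4$ and $K_\circ\le1$ the worst-case remainder is determined up to $O(\sigma^2)$. To this accuracy, the prior of Condition 1.1 is the best of all priors.

The next theorem answers the second question at every temperature.

**Theorem 1.3.** *Let $\mathcal H$ be a set of ordered multipliers and let Conditions 1.1 and 1.2 hold. Let $\beta>0$, $\theta\in[0,1]$ and $\theta<\beta/4$. Then for all $\mu\in\mathbb R^n$,*
$$\rho(\bar\mu^\beta,\mu)-r\le(1-\theta)\big[\rho(\hat\mu^\circ,\mu)-r\big]+C(K_\circ,\beta,\theta)\,\sigma^2\log(8+r/\sigma^2).\tag{1.5}$$

With $\theta=0$, this says that $\bar\mu^\beta$ never loses more than a logarithm to $C_p$. By Theorem 1.1, that order is exact for each $\beta>0$. For $\beta=1$, any fraction below one quarter of the excess risk of $C_p$ is removed, up to the logarithm, at every signal. The threshold $\beta/4$ cannot be raised.

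**Theorem 1.4.** *Let $0<\beta/4<\theta\le1$. There are $c=c(\beta,\theta)>0$ and two-element sets of ordered multipliers $\mathcal G_p$, $p=1,2,\dots$, satisfying Condition 1.2 with $K_\circ=1$, with the following property. For all large $p$ and every prior, there is $\mu$ such that $r\ge cp\sigma^2$ and*
$$\rho(\hat\mu^\circ,\mu)-r\ge c\sigma\sqrt r,\qquad \rho(\bar\mu^\beta,\mu)-r\ge(1-\theta)\big[\rho(\hat\mu^\circ,\mu)-r\big]+c\sigma\sqrt r .$$

We note two consequences.

- Under Conditions 1.1 and 1.2, exponential weighting at any fixed temperature can gain a term of order $\sigma\sqrt r$ over $C_p$, while it can lose only a logarithm.
- Suppose that some fixed $\beta$ and some rule for choosing the prior give the remainder $a\sigma^2\log(8+r/\sigma^2)+O(\sigma^2)$ on all families with $K_\circ=1$. Theorem 1.4 with $\theta=1$ forces $\beta\ge4$, and Theorem 1.1 forces $a\ge\beta$. By Theorem 1.2, the best possible constant is $a=4$. The bound (1.1) gives $8$.

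The closest earlier comparison that we know is due to Chen, Klusowski and Tan [2]. They show that a stacked estimate, which also shrinks, dominates selection among nested projections whose dimensions are sufficiently separated. We do not know of an earlier signal-by-signal comparison of exponential weighting with $C_p$ for ordered smoothers.

We do not settle the boundary case $\theta=\beta/4<1$, or the best constant in (1.5). Our lower bounds concern the families of Section 2, and make no claim about smoothing splines.

## 2 Two examples

By rescaling, we take $\sigma=1$ from now on.

**The family $\mathcal H_N$.** Split the $n=N^2$ coordinates into $N$ consecutive blocks of length $N$. For $j=0,\dots,N$ let
$$h^j_i=\frac12+\frac1N\,\mathbf 1\{i\le jN\}.$$
These multipliers are ordered. Condition 1.2 holds with $K_\circ=1$ because all coordinates are at least $1/2$. If $\mu_i^2=\nu_j$ on block $j$, then
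$$R(h^j)-R(h^{j-1})=(1+1/N)-(1-1/N)\nu_j.\tag{2.1}$$
Hence *any* sequence of risk increments in $[-1,1]$ is produced by some $\nu_1,\dots,\nu_N\in[0,5]$. For such signals, $N^2/4\le r\le R(h^0)\le3N^2/2$.

The Euclidean diameter of $\mathcal H_N$ is only $1$, so $\hat R$ estimates all risk differences with bounded error. The signal will place a narrow dip in the risk where the prior has little mass. Minimization finds the dip, but the exponential weights mostly miss it.

**The family $\mathcal G_p$.** Let $1/\varepsilon\ge2$ be an integer, and take two blocks of lengths $p/\varepsilon$ and $p$. Let $\mathcal G_p=\{g,h\}$, where the values on the two blocks are
$$g=(1-\varepsilon^2,\ 0),\qquad h=(1,\ \varepsilon).$$
Then $\|h\|^2-\|g\|^2=p\varepsilon(2+\varepsilon-\varepsilon^2)\ge2p\varepsilon=\|h\|_1-\|g\|_1$. If $\mu_i=0$ on the first block and $\mu_i^2=\nu$ on the second, then
$$R(h)-R(g)=p\varepsilon(2-\varepsilon)(1+\varepsilon-\nu).\tag{2.2}$$
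Two nearly tied candidates are a familiar source of lower bounds for aggregation; see [4, 9].

## 3 Proofs

### 3.1 Auxiliary facts

Functions on $[0,1]$ act on vectors coordinatewise. Let $h^*$ minimize $R$, and put
$$q(x)=2x-x^2,\qquad L=\log(8+r),\qquad m=\mathbf E\hat R(h^\circ)\le r,\qquad |x|_\mu^2=\sum_i(1+\mu_i^2)x_i^2 .$$
We use three centred random vectors:
$$\eta_i=\xi_iY_i-1,\qquad\omega_i=Y_i^2-\mu_i^2-1,\qquad\chi_i=1-|Y_i|/\mathbf E|Y_i| .$$

Let $w$ be any data-dependent probability weights. Put $\bar h=\sum_h w_hh$ and $V(w)=\sum_h w_h\|(h-\bar h)\cdot Y\|^2$. Expanding the squares gives
$$\|\bar h\cdot Y-\mu\|^2=\sum_hw_h\hat R(h)+2\langle\bar h,\eta\rangle-V(w)+\Gamma,\tag{3.1}$$
where $\Gamma=n+\|\xi\|^2-2\langle\xi,Y\rangle$ has mean zero. Also,
$$\hat R(h)-R(h)=\sum_i\omega_i-\langle q(h),\omega\rangle .\tag{3.2}$$
In particular, $h^\circ$ is almost surely unique.

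We will vary the temperature *while keeping the prior fixed*. For $t>0$ let $w^t_h\propto\pi_he^{-\hat R(h)/(2t)}$, and let $w^0$ be the point mass at $h^\circ$. Write $\mathrm M_t$, $\mathrm{Var}_t$, $\mathrm{Cov}_t$ for the mean, variance and covariance over $h\sim w^t$. Given $Y$, let $g^t$ and $\tilde g^t$ be independent draws from $w^t$. Define
$$U_t=\mathrm M_t\hat R-\hat R(h^\circ),\qquad S_t(f)=2\mathbf E\langle f(g^t),\eta\rangle,$$
$$\mathcal V=\mathbf EV(w^\beta)=\tfrac12\mathbf E\|(g^\beta-\tilde g^\beta)\cdot Y\|^2 .$$
By (3.1),
$$\rho(\bar\mu^\beta,\mu)=m+\mathbf EU_\beta+S_\beta(\mathrm{id})-\mathcal V,\qquad\rho(\hat\mu^\circ,\mu)=m+S_0(\mathrm{id}).\tag{3.3}$$
The quantity $S_0(\mathrm{id})$ is the excess optimism of [11]. The next lemma is a version of the Stein computation in [10, 5, 3].

**Lemma 3.1.** *For any prior and any $t>0$,*
$$S_t(f)=\frac2t\,\mathbf E\sum_iY_i^2\,\mathrm{Cov}_t\big(f(h_i),q(h_i)\big),$$
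$$\mathbf E\langle q(g^t),\omega\rangle=\frac1t\,\mathbf E\sum_iY_i(Y_i+\mu_i)\,\mathrm{Var}_t\,q(h_i).$$
*If $f$ is nondecreasing, then $S_t(f)\ge0$ for all $t\ge0$.*

*Proof.* The bounded function $F=\mathrm M_tf(h_i)$ satisfies $\partial_iF=Y_i\,\mathrm{Cov}_t(f(h_i),q(h_i))/t$, where $\partial_i=\partial/\partial Y_i$. Gaussian integration by parts gives $\mathbf EF\eta_i=\mathbf EY_i\partial_iF$ and $\mathbf EF\omega_i=\mathbf E(Y_i+\mu_i)\partial_iF$. This proves both formulas. Two nondecreasing functions of $h_i$ have nonnegative covariance, and $S_t(f)\to S_0(f)$ as $t\to0$ by dominated convergence. ∎

**Lemma 3.2.** *Let $\mathcal A\subset[0,1]^n$ be finite and totally ordered, and fix $a_0\in\mathcal A$. Let $a,a'$ be random elements of $\mathcal A$, with arbitrary dependence on $Y$.*

*I) Let $(\zeta,|\cdot|)$ be one of $(\eta,|\cdot|_\mu)$, $(\omega,|\cdot|_\mu)$, $(\chi,\|\cdot\|)$. If $\delta>0$ and $\mathbf E^{2/3}|a-a'|^{3/2}\le\delta$, then*
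$$\mathbf E|\langle a-a',\zeta\rangle|\le K\delta\log\big(2+\mathbf E|a'-a_0|/\delta\big).\tag{3.4}$$
*In particular,*
$$\mathbf E|\langle a-a_0,\zeta\rangle|\le K\,\mathbf E^{1/2}|a-a_0|^2.\tag{3.5}$$

*II) We have*
$$\mathbf E\big[|a-a'|_\mu-\|(a-a')\cdot Y\|\big]_+^2\le K\log\big(2+\mathbf E|a-a_0|_\mu+\mathbf E|a'-a_0|_\mu\big).\tag{3.6}$$

*Proof.* For $X\ge0$, Markov's inequality gives $\mathbf P\{\log(2+X)>\log(2+\mathbf EX)+s\}\le e^{-s}$. Hence
$$\mathbf E^{1/3}\log^3(2+X)\le K\log(2+\mathbf EX).\tag{3.7}$$
Next, let $A_{jk}\ge0$ be indexed by pairs of integers, with $\mathbf Ee^{A_{jk}}\le2$. Then, simultaneously for all $j,k$,
$$A_{jk}\le\log(2+\Xi)+2\log(1+|j|)+2\log(1+|k|),\tag{3.8}$$
where $\Xi=\sum_{j,k} e^{A_{jk}}(1+|j|)^{-2}(1+|k|)^{-2}$ has mean at most $K$.

We partition $\mathcal A$ as in [1, Lemma 5.2]. Put $j(x)=\lfloor|x-a_0|^2/\delta^2\rfloor$ for $x\ge a_0$, and $j(x)=-1-\lfloor|x-a_0|^2/\delta^2\rfloor$ otherwise. If $a_0\le x\le y$ or $a_0\ge x\ge y$, then
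$$|y-x|^2\le|y-a_0|^2-|x-a_0|^2.$$
So the level sets of $j(\cdot)$, which we call cells, are order intervals of diameter at most $\delta$. The same construction splits a ball of radius $s$ centred in $\mathcal A$ into at most $2+2s^2/\epsilon^2$ sets of diameter at most $\epsilon$.

I) In all three cases $\mathbf E\exp\{|\langle x,\zeta\rangle|/(K|x|)\}\le2$. Indeed, for $\eta$ and $\omega$ the variable $\langle x,\zeta\rangle$ is a centred Gaussian polynomial of degree two with variance at most $4|x|_\mu^2$. For $\chi$ it is a centred $2\|x\|$-Lipschitz function of $\xi$.

By Dudley's bound [12, Corollary 2.2.5], the oscillation of such a process over a set has exponential Orlicz norm at most $K\int_0^{\mathrm{diam}}\log(1+\mathcal P(\epsilon))\,d\epsilon$, where $\mathcal P$ is the packing number. For a ball of radius $s$ this is at most $Ks$. Choose a point $c_j$ in each nonempty cell. Then (3.8) applies to
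$$A_{jk}=\frac1{K2^k\delta}\max\big\{|\langle x-c_j,\zeta\rangle|:\ x\in\mathcal A,\ |x-c_j|\le2^k\delta\big\},\qquad k\ge0 .$$
Take $j=j(a')$ and the least $k$ with $2^k\delta\ge\delta+|a-a'|$. Both $a$ and $a'$ lie in the corresponding ball, so
$$|\langle a-a',\zeta\rangle|\le K(\delta+|a-a'|)A_{jk}.$$
Here $1+|j|\le(2+|a'-a_0|/\delta)^2$ and $1+k\le2+2|a-a'|/\delta$. Hölder's inequality with exponents $3/2$ and $3$, together with (3.7) and (3.8), gives (3.4). Taking $a'=a_0$ gives (3.5).

II) Use the cells for $|\cdot|_\mu$ with $\delta=1$. For nonempty cells $j<k$, let $x^{jk}\in[0,1]^n$ be the smallest element of cell $k$ minus the largest element of cell $j$. The variable $\|x^{jk}\cdot Y\|$ is a $1$-Lipschitz function of $\xi$ with second moment $|x^{jk}|_\mu^2$. Its variance is at most $1$, so its mean is at least $|x^{jk}|_\mu-1$. By Gaussian concentration, (3.8) applies to
$$A_{jk}=K^{-1}\big[|x^{jk}|_\mu-\|x^{jk}\cdot Y\|\big]_+^2 .$$
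If $a,a'$ lie in cells $j,k$, then $|a-a'|_\mu\le|x^{jk}|_\mu+2$. By the ordering, also $\|(a-a')\cdot Y\|\ge\|x^{jk}\cdot Y\|$. If they lie in the same cell, then $|a-a'|_\mu\le1$. Now (3.6) follows from (3.8) and Jensen's inequality. ∎

The next lemma refines the entropy method of [3]. Put $x_h=\|h\|_1/\beta$.

**Lemma 3.3.** *Let Condition 1.1 hold and let $0<t\le\beta$. Suppose that $\mathrm M_t|x_h-z|\le b$ for some $z\in\mathbb R$ and $b\ge8$, which may depend on $Y$. Then*
$$U_t\le2t\log(9b\beta/t).\tag{3.9}$$
*If $t=\beta$, then also*
$$U_\beta\le2\beta\log(10b/\log b).\tag{3.10}$$

*Proof.* Let $Z=\sum_h\pi_h\exp\{-[\hat R(h)-\hat R(h^\circ)]/(2t)\}$. For any function $\psi$ on $\mathcal H$, Jensen's inequality gives
$$\frac{U_t}{2t}=\sum_hw_h^t\log\frac{\pi_h}{w_h^t}-\log Z\le\log\sum_h\pi_he^{-\psi(h)}+\mathrm M_t\psi-\log Z.\tag{3.11}$$
Set $x_{h^+}=\infty$ for the largest multiplier. Since $\pi_h\le\min(1,x_{h^+}-x_h)$, the multipliers with $x_h$ in an interval of length $l$ have total prior weight at most $l+1$. Therefore
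$$\sum_h\pi_he^{-|x_h-z|/b}\le\int_0^\infty(2bs+1)e^{-s}ds=2b+1 .$$

For $h\ge h^\circ$ we have $\hat R(h)-\hat R(h^\circ)\le2\beta(x_h-x_{h^\circ})$. With $k=\beta/t\ge1$ we also have $\pi_h\ge[1-e^{-k(x_{h^+}-x_h)}]/k$. The resulting sum over $h\ge h^\circ$ telescopes and gives $Z\ge1/k$. The choice $\psi(h)=|x_h-z|/b$ in (3.11) proves (3.9).

Now let $t=\beta$ and $G=\{h\ge h^\circ:x_h\le x_{h^\circ}+1\}$. Then $\pi(G)\le2$, and the same telescoping gives $w^\beta(G)\ge(1-e^{-1})/Z\ge1/(2Z)$. Taking $\psi(h)=|x_h-z|/b-\mathbf 1_G(h)\log b$ in (3.11), we get
$$\frac{U_\beta}{2\beta}\le\log(5b)+1-\Big[\frac{\log b}{2Z}+\log Z\Big].$$
For every $Z>0$ the bracket is at least $1+\log(\frac12\log b)$. This proves (3.10). ∎

**Lemma 3.4.** *Under Conditions 1.1 and 1.2,*
$$\mathbf ER(g^t)+\mathbf E|g^t-h^*|_\mu^2\le C(1+r),\qquad 0\le t\le\beta,$$
$$\mathbf E^{1/3}U_t^3\le Ct\,[L+\log(\beta/t)],\qquad 0<t\le\beta.$$

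*Proof.* Put $y=\mathbf ER(g^t)\ge r$. Since $|h-h^*|_\mu^2\le2R(h)+2r$, we have $\mathbf E|g^t-h^*|_\mu^2\le4y$.

By Condition 1.2, (3.9) applies with $z=\min_hx_h$ and $b=8+\mathrm M_tR/(\beta K_\circ)$. Hence $\mathbf EU_t\le C+C\sqrt y$, which also holds for $t=0$. The function $q$ is increasing and $2$-Lipschitz, so (3.2) and (3.5) give
$$y=m+\mathbf EU_t+\mathbf E\langle q(g^t)-q(h^*),\omega\rangle\le r+C+C\sqrt y .\tag{3.12}$$
Thus $y\le C(1+r)$. The bound on $U_t$ now follows from (3.9) and (3.7). ∎

### 3.2 Proof of Theorem 1.1

Normalize the prior $\pi_0,\dots,\pi_N$ on $\mathcal H_N$ to have sum $1$. Put
$$\ell=2\beta\log(N/\log N)>0,\qquad d_j(z)=[\ell-|j-z|]_+ .$$
For each $j$,
$$\frac1{N+1}\sum_{z=0}^Nd_j(z)e^{d_j(z)/(2\beta)}\le\frac{\ell e^{\ell/(2\beta)}}N\sum_{k\in\mathbb Z}e^{-|k|/(2\beta)}\le C .$$
So there is $z\in\{0,\dots,N\}$ for which $d_j=d_j(z)$ satisfies
$$\sum_j\pi_jd_je^{d_j/(2\beta)}\le C.\tag{3.13}$$
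By (2.1), we can choose $\mu$ with all $\mu_i^2\le5$ such that $R(h^j)=r+\ell-d_j$ for every $j$. Since $N^2/4\le r\le3N^2/2$, we have $|\ell-\beta\Psi(r)|\le C$.

Consider the two martingales
$$Z_j=-(N^{-1}-N^{-2})\sum_{i\le jN}\omega_i,\qquad X_j=2N^{-1}\sum_{i\le jN}\eta_i ,$$
and put $Z^*=\max_j|Z_j|$, $X^*=\max_j|X_j|$. By (3.2), $\hat R(h^j)-R(h^j)-Z_j$ does not depend on $j$. The terminal variances are at most $22$ and $28$, so Doob's inequality gives $\mathbf E(Z^*+X^*)\le K$.

For $|x|\le1/4$,
$$\log\mathbf Ee^{x\omega_i}=-x-\tfrac12\log(1-2x)+\frac{2x^2\mu_i^2}{1-2x}\le22x^2 .$$
Since $N\beta\ge4$, Doob's $L^2$ inequality for the submartingale $e^{|Z_j|/(2\beta)}$ yields $\mathbf Ee^{Z^*/\beta}\le8e^{22/\beta^2}$.

At any temperature $\hat\beta\ge\beta$, the weights satisfy
$$w_j=\frac{\pi_je^{(d_j-Z_j)/(2\hat\beta)}}{\sum_k\pi_ke^{(d_k-Z_k)/(2\hat\beta)}}\le\pi_je^{(d_j+2Z^*)/(2\beta)} .$$
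Together with (3.13), this gives
$$\mathbf E\Big|\sum_jw_jR(h^j)-r-\ell\Big|=\mathbf E\sum_jw_jd_j\le C.\tag{3.14}$$
For the minimizer of $\hat R$, on the other hand,
$$0\le R(h^\circ)-r\le2Z^*.\tag{3.15}$$

Finally, for arbitrary weights $w$, (3.1) can be written as
$$\|\bar h\cdot Y-\mu\|^2=\sum_jw_jR(h^j)+\Gamma'+e(w).$$
Here $\Gamma'=\Gamma+\hat R(h^0)-R(h^0)+2\langle h^0,\eta\rangle$ has mean zero and does not depend on $w$. The error satisfies $|e(w)|\le Z^*+X^*+N^{-2}\|Y\|^2$, so $\mathbf E|e(w)|\le K$. Applying this to both estimates and using (3.14) and (3.15), we obtain (1.3) and (1.4). ∎

### 3.3 Proof of Theorem 1.2

Write $g=g^\beta$ and $\tilde g=\tilde g^\beta$, and put
$$D=\sum_i(g_i-\tilde g_i)^2(g_i+\tilde g_i)Y_i^2 .$$
Since $q(x)-q(y)=(x-y)(2-x-y)$, Lemma 3.1 gives $S_\beta(\mathrm{id})=(4\mathcal V-\mathbf ED)/\beta$. For $\beta\ge4$, (3.3) therefore implies
$$\rho(\bar\mu^\beta,\mu)\le r+\mathbf EU_\beta-\mathbf ED/\beta.\tag{3.16}$$
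We use the negative term to control the spread of $\|g\|_1$.

For $h\ge h'$ in $\mathcal H$, Condition 1.2 and the Cauchy–Schwarz inequality give
$$K_\circ^2\|h-h'\|_1^2\le\Big[\sum_i(h_i-h_i')(h_i+h_i')\Big]^2\le\|h-h'\|_1\sum_i(h_i-h_i')(h_i+h_i')^2 .$$
Also, for $x\ge y\ge0$,
$$\tfrac34(x-y)(x+y)^2\le x^3-y^3\le(x-y)(x+y)^2.$$
Write $1=|Y_i|/\mathbf E|Y_i|+\chi_i$ and note that $\mathbf E|Y_i|\ge1/2$. Since $g$ and $\tilde g$ are comparable,
$$\begin{aligned}\tfrac34K_\circ^2\|g-\tilde g\|_1\le\sum_i|g_i^3-\tilde g_i^3|&\le2\sum_i|g_i-\tilde g_i|(g_i+\tilde g_i)^2|Y_i|+|\langle g^3-\tilde g^3,\chi\rangle|\\&\le K\sqrt D\,\|g+\tilde g\|+|\langle g^3,\chi\rangle|+|\langle\tilde g^3,\chi\rangle| .\end{aligned}$$
By Lemma 3.4, $\mathbf E\|g\|^2\le C(1+r)$. Apply (3.5) to $\{h^3:h\in\mathcal H\}\cup\{0\}$ with $a_0=0$. It follows that $b=8+\mathbf E[\,|x_g-x_{\tilde g}|\mid Y]$ satisfies
$$\mathbf Eb\le C\sqrt{1+\mathbf ED}\,\sqrt{8+r}.$$

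For each $Y$ there is $z$ with $\mathrm M_\beta|x_h-z|\le b$, so (3.10) applies. The function $\log(b/\log b)$ is increasing and concave on $[8,\infty)$. By Jensen's inequality,
$$\mathbf EU_\beta\le2\beta\log\frac{C\sqrt{1+\mathbf ED}\,\sqrt{8+r}}{\log\sqrt{8+r}}\le\beta\Psi(r)+\beta\log(1+\mathbf ED)+C .$$
Substitute this in (3.16). The function $\beta\log(1+x)-x/\beta$ is bounded above on $[0,\infty)$, and the theorem follows. ∎

### 3.4 Proof of Theorem 1.3

By (3.3), we have to compare the optimism at temperature $\beta$ with the optimism at temperature $0$. Fix $\tau,\varepsilon\in(0,1)$ such that
$$\frac{4(\theta+\tau)}\beta+\varepsilon\Big(1+\frac4\beta\Big)\le1.\tag{3.17}$$
In this subsection $C$ may also depend on $\tau$, and $C_\varepsilon$ on $\tau$ and $\varepsilon$.

**Step 1: splitting the multipliers.** Since $q'(1)=0$, values close to $1$ need separate treatment. Put
$$u(x)=\min(x,1-\tau),\qquad v(x)=x-u(x).$$
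For $1\ge x\ge y\ge0$,
$$2\tau[u(x)-u(y)]\le q(x)-q(y)\le2(x-y),\tag{3.18}$$
$$[q(x)-q(y)][v(x)-v(y)]\le2\tau(x-y)^2.$$
The last inequality is trivial if $x\le1-\tau$. Otherwise, write $2-x-y=2(1-x)+(x-y)$ and use $v(x)-v(y)\le\min\{x-y,\ \tau-(1-x)\}$. This gives $(2-x-y)[v(x)-v(y)]\le(\tau+1-x)(x-y)\le2\tau(x-y)$, as required.

Put $B_t=\sum_iY_i^2\,\mathrm{Var}_t\,u(h_i)$ and $S^*=\sup_{0<t\le\beta}S_t(u)$. Note that $0\le S^*\le2\sum_i\mathbf E|\eta_i|<\infty$. Writing the covariances in Lemma 3.1 through two independent draws, we obtain
$$\mathbf EB_t\le\frac{tS^*}{4\tau}\quad(0<t\le\beta),\qquad S_\beta(u)\le\frac{4\mathcal V}\beta,\qquad S_\beta(v)\le\frac{4\tau\mathcal V}\beta.\tag{3.19}$$

**Step 2: the distance from $g^t$ to $h^\circ$.** The usual identities for derivatives of Gibbs averages are
$$U_s'=\frac{\mathrm{Var}_s\hat R}{2s^2},\qquad\frac d{ds}\mathrm M_su(h_i)=\frac{\mathrm{Cov}_s(u(h_i),\hat R)}{2s^2}.$$
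They imply $\big\|Y\cdot\frac d{ds}\mathrm M_su(h)\big\|\le\sqrt{U_s'B_s}/s$. Integrating and using the Cauchy–Schwarz inequality, we get for $0<t\le\beta$
$$\big\|[\mathrm M_tu(h)-u(h^\circ)]\cdot Y\big\|\le\sqrt{\Lambda B},\qquad\Lambda=\int_0^\beta\frac{U_s'}{s^{1/2}}\,ds,\quad B=\int_0^\beta\frac{B_s}{s^{3/2}}\,ds .$$
By (3.19), $\mathbf EB\le CS^*$. Integration by parts gives
$$\Lambda\le\beta^{-1/2}U_\beta+\frac12\int_0^\beta U_s\,s^{-3/2}\,ds .$$
So $\mathbf E^{1/3}\Lambda^3\le CL$, by Lemma 3.4 and Minkowski's inequality. Hölder's inequality now yields
$$\mathbf E^{2/3}(\Lambda B)^{3/4}\le(\mathbf E\Lambda^3)^{1/6}(\mathbf EB)^{1/2}\le C\sqrt{LS^*}.$$
Moreover, $\mathbf E\|[u(g^t)-\mathrm M_tu(h)]\cdot Y\|^2=\mathbf EB_t\le CS^*$.

To pass to the norm $|\cdot|_\mu$, apply (3.6) to $u(g^t)$ and $u(h^\circ)$, with $\mathcal A=u(\mathcal H)$ and $a_0=u(h^*)$. By Lemma 3.4, its right-hand side is at most $CL$. Hence for all $0<t\le\beta$,
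$$\mathbf E^{2/3}|u(g^t)-u(h^\circ)|_\mu^{3/2}\le\delta,\qquad\text{where }\ \delta=C\sqrt{L(1+S^*)}.\tag{3.20}$$

**Step 3: localization near a deterministic multiplier.** Let $g,g'$ be independent, each with the unconditional law of $g^\beta$. Let $\hat R'$ be the risk estimate computed from a further independent copy of $Y$. Then
$$m\le\mathbf E\min\{\hat R'(g),\hat R'(g')\}=\mathbf ER(g^\beta)-\tfrac12\mathbf E|\hat R'(g)-\hat R'(g')| .$$
Given $g$ and $g'$, the last difference is a Gaussian polynomial $P$ of degree at most two. By (3.2), its variance is at least $|q(g)-q(g')|_\mu^2$. Gaussian hypercontractivity gives $\mathbf E^{1/4}P^4\le3\,\mathbf E^{1/2}P^2$, and hence $\mathbf E|P|\ge\frac19\mathbf E^{1/2}P^2$ by Hölder's inequality.

Fix a value $h_0\in\mathcal H$ of $g'$ that does at least as well as the average. Using the equality in (3.12), we get
$$\mathbf E|q(g^\beta)-q(h_0)|_\mu\le18\,[\mathbf ER(g^\beta)-m]=18\,\big[\mathbf EU_\beta+\mathbf E\langle q(g^\beta),\omega\rangle\big].$$
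We have $Y_i(Y_i+\mu_i)\le(3Y_i^2+\mu_i^2)/2$ and $\mathrm{Var}_\beta\,q(h_i)\le4\,\mathrm{Var}_\beta\,h_i$. So Lemma 3.1, (3.6) and Lemma 3.4 give
$$\mathbf E\langle q(g^\beta),\omega\rangle\le\frac1\beta\,\mathbf E\Big[3\|(g^\beta-\tilde g^\beta)\cdot Y\|^2+|g^\beta-\tilde g^\beta|_\mu^2\Big]\le C(\mathcal V+L).$$
Also $\mathbf EU_\beta\le CL$. Combining these bounds with (3.18) and (3.20), we find
$$\mathbf E|u(h^\circ)-u(h_0)|_\mu\le\delta+C(\mathcal V+L).\tag{3.21}$$

**Step 4: conclusion.** Apply (3.4) with $a=u(g^t)$, $a'=u(h^\circ)$, $a_0=u(h_0)$ and $\zeta=\eta$. By (3.20) and (3.21), for $0<t\le\beta$,
$$S_t(u)-S_0(u)\le K\delta\log\Big[3+\frac{C(\mathcal V+L)}\delta\Big]\le\varepsilon(\mathcal V+L)+C_\varepsilon\delta\le\varepsilon(\mathcal V+S^*)+C_\varepsilon L .$$
Taking the supremum over $t$ gives
$$(1-\varepsilon)S_\beta(u)\le(1-\varepsilon)S^*\le S_0(u)+\varepsilon\mathcal V+C_\varepsilon L.$$
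By Lemma 3.1, $S_0(v)\ge0$, so $S_0(u)\le S_0(\mathrm{id})$. Using (3.19) for the term $\varepsilon S_\beta(u)$, we arrive at
$$S_\beta(u)\le S_0(\mathrm{id})+\varepsilon(1+4/\beta)\mathcal V+C_\varepsilon L.\tag{3.22}$$

Now write $S_\beta(\mathrm{id})=(1-\theta)S_\beta(u)+\theta S_\beta(u)+S_\beta(v)$. Bound the first term by (3.22) and the other two by (3.19). In view of (3.17),
$$S_\beta(\mathrm{id})-\mathcal V\le(1-\theta)S_0(\mathrm{id})+C_\varepsilon L .$$
With (3.3) and $\mathbf EU_\beta\le CL$, this gives
$$\rho(\bar\mu^\beta,\mu)\le(1-\theta)\rho(\hat\mu^\circ,\mu)+\theta m+C_\varepsilon L.$$
Since $m\le r$, (1.5) follows. ∎

### 3.5 Proof of Theorem 1.4

Use the family $\mathcal G_p$ and put
$$\gamma=\frac{\beta(1+\varepsilon)}{4-2\varepsilon},\qquad s^2=p\big[2\varepsilon^7+\varepsilon^2(2-\varepsilon)^2(6+4\varepsilon)\big],\qquad\kappa=\frac{4p\,[\varepsilon^5+\varepsilon^2(4-\varepsilon^2)]}{s^2}.$$
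As $\varepsilon\to0$, we have $\gamma\to\beta/4$ and $\kappa\to2/3$. Fix $\varepsilon$ so that $\gamma<\theta$ and $0<\kappa<1$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Since $a\bar\Phi(a)/\varphi(a)\to1$ as $a\to\infty$, we can fix $a>0$ such that
$$c_1=a\bar\Phi(a)-(1-\kappa)\varphi(a)>0,\qquad c_2=\theta a\bar\Phi(a)-[\theta-\kappa(\theta-\gamma)]\varphi(a)>0 .$$

Take any sequence of priors on the sets $\mathcal G_p$. Label the two multipliers $h',h''$ so that $\lambda=2\beta\log(\pi_{h'}/\pi_{h''})\ge0$. By (2.2), for large $p$ we can choose $\nu=1+\varepsilon+O(p^{-1/2})$ with $R(h')-R(h'')=as$. Then $r=R(h'')$, and both $r$ and $s^2$ are of order $p$. Put
$$\Delta=\hat R(h')-\hat R(h''),\qquad X=2\langle h'-h'',\eta\rangle .$$
The weight of $h'$ is $w=[1+e^{(\Delta-\lambda)/(2\beta)}]^{-1}$. By (3.1),
$$\rho(\bar\mu^\beta,\mu)-r=\mathbf Ew\Delta+\mathbf EwX-\mathcal V.\tag{3.23}$$

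Let $T_1,T_2$ be the sums of $Y_i^2$ over the two blocks. Lemma 3.1 gives
$$\mathbf EwX\ge\frac{2\varepsilon^2(2-\varepsilon)}\beta\,\mathbf Ew(1-w)T_2 .$$
Therefore
$$\mathcal V=\mathbf Ew(1-w)(\varepsilon^4T_1+\varepsilon^2T_2)\le\gamma\,\mathbf EwX+\varepsilon^3\,\mathbf E[\varepsilon T_1-T_2]_+.\tag{3.24}$$
The variable $\varepsilon T_1-T_2$ has mean $-p\nu$ and variance $O(p)$. Since $[x-b]_+\le x^2/(4b)$ for $b>0$, the last term in (3.24) is $O(1)$.

The variance of $\Delta$ is asymptotic to $s^2$, and the covariance of $-\Delta$ and $X$ is asymptotic to $\kappa s^2$. By the central limit theorem, $(a-\Delta/s,\ X/s)$ converges in law, with bounded second moments, to a centred Gaussian pair. Its first component has variance $1$, and the covariance is $\kappa$.

Pass to any subsequence along which $a-\lambda/s\to y\in[-\infty,a]$. Then $w-\mathbf 1\{a-\Delta/s>y\}\to0$ in probability. By uniform integrability,
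$$\mathbf Ew\Delta/s\to a\bar\Phi(y)-\varphi(y),\qquad\mathbf EwX/s\to\kappa\varphi(y).$$
Put $k=1-\kappa(1-\gamma)\in(0,1)$. The function $a\bar\Phi(y)-k\varphi(y)$ has derivative $(ky-a)\varphi(y)$, which is negative for $y\le a$. Hence (3.23) and (3.24) give
$$\liminf_{p\to\infty}\frac{\rho(\bar\mu^\beta,\mu)-r}s\ge a\bar\Phi(a)-k\varphi(a)=(1-\theta)c_1+c_2 .$$
For $\hat\mu^\circ$, the weight of $h'$ is $\mathbf 1\{\Delta<0\}$ and the term $V$ vanishes. The same computation gives $[\rho(\hat\mu^\circ,\mu)-r]/s\to c_1$.

The sequence of priors was arbitrary, so these bounds hold uniformly over priors. Since $s$ is of order $\sqrt r$, the theorem follows. ∎
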